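# Towards the Limits of Positional and Structural Encodings: A Study on the Number of Indistinguishable Feature Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional and structural encodings (PSEs) depend only on the topology of a graph, so one encoder can serve datasets with different node features. Franks et al. showed that this has a price: some graph carries two non-isomorphic feature assignments that color refinement cannot distinguish with any automorphism-invariant, feature-blind PSE. We determine how far the number two can be raised. When the number of distinct feature values is unrestricted, the maximum over $n$-node graphs is

$$\left(\Big(\frac2e+o(1)\Big)\frac{n}{\log_2 n\cdot\ln\ln n}\right)^{n}.$$

The upper bound holds with no encoding at all. Hence the best such PSE improves the worst case by only $o(1)$ bits per node. If the encoding labels node *pairs*, as in graph transformers with relative encodings, the maximum drops to $n^{(1/2+o(1))n}$. With node-level PSEs and only two feature values, we obtain $2^{n-O(\log^2 n)}$ indistinguishable assignments for infinitely many $n$.

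## 1 Introduction

Graph neural networks (GNNs) learn from two sources: the topology of a graph and the features on its nodes. The most common GNNs, message-passing neural networks (MPNNs), can separate only those inputs that color refinement separates (Morris et al., 2019; Xu et al., 2019). A standard remedy is to append positional and structural encodings (PSEs) to the features.

PSEs are also attractive for graph foundation models. Feature spaces change between datasets, but an encoder that reads only the topology can be trained once and reused, as GPSE is (Cantürk et al., 2024). Franks et al. (2025, Theorem 2) identified a limit of this design. An invariant PSE is constant on each orbit of the automorphism group, and they give two red–black colorings of a 12-node graph that remain indistinguishable under every such PSE.

That example rules out universality but does not measure the loss. A model that narrows its input down to two candidates is very different from one that learns little beyond the histogram of the features. We therefore ask how many non-isomorphic feature assignments on one topology can receive the same representation. Such assignments share a histogram, so there are at most $n!$ of them. Disjoint copies of the 12-node example, with separate feature values, give $2^{\Omega(n)}$. Latin squares give $n^{(1/2+o(1))n}$.

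**Our Contributions.** We study deterministic, automorphism-invariant encodings that do not read the features, in the worst case over $n$-node graphs. Unless stated otherwise, the number of feature values is unrestricted. Put

$$\rho(n):=\frac2e\cdot\frac{n}{\log_2n\cdot\ln\ln n}.$$

We prove the following.

- Some graph has $((1-o(1))\rho(n))^n$ non-isomorphic assignments that color refinement confuses under every node-level PSE. With two feature values, the construction gives $2^{n-O(\log^2n)}$ for infinitely many $n$ (Section 4.1).
- No graph has more than $((1+o(1))\rho(n))^n$ such assignments, even without a PSE (Section 4.2).
- For refinement of node colors with encodings of node pairs, the $n$-th root of the maximum is $\sqrt n$ up to a factor $O(\ln^4n)$ (Section 4.3).

An arrangement of a given multiset of features carries up to about $\log_2n$ bits per node. Node-level encodings can leave almost all of these bits undetermined, while the best pair encoding leaves at most about $\frac12\log_2n$.

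## 2 Related Work

**Encodings on graphs with features.** The closest result is Theorem 2 of Franks et al. (2025), whose model we adopt. Black et al. (2024) show that absolute and relative encodings are interchangeable for transformers on featureless graphs, and that relative encodings can be stronger once features are present. Our theorems measure this gap for the strongest encodings of each kind. Random node features (Abboud et al., 2021) break symmetry and lie outside our setting.

**Limits of color refinement.** Arvind et al. (2017) characterize the graphs that color refinement identifies, and relate equitable partitions to orbit partitions. Recent work asks how different two indistinguishable *topologies* can be (Zhu, 2026). Here the topology is fixed and known to the encoder, and only the features vary.

**Equitable colorings.** Our question amounts to counting equitable, or perfect, colorings with common parameters, up to automorphisms. These are well studied on particular graphs; see Potapov (2026). Latin squares are the classical source of $n^{(1/2+o(1))n}$ such colorings. With two feature values, our construction yields first-order resilient Boolean functions, whose asymptotic number is known (Canfield et al., 2010). We know of no earlier determination of the maximum over all graphs, for either kind of encoding.

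**Tools.** Lemma 1 is the classical lower bound on Eulerian orientations (Schrijver, 1983). Theorem 2 uses a sharp additive energy inequality of Kovač (2023), which builds on Kane and Tao (2017) and de Dios Pont et al. (2023). Random sets of distinguishing nodes go back to Babai (1981). The rank argument in Case 3 of Appendix B follows the absolute bound of Delsarte, Goethals and Seidel (1977).

## 3 Notations and Background

Graphs are finite, simple and undirected. A graph $G$ has node set $V$, with $|V|=n$, and neighborhoods $N(v)$. A *feature assignment* is a map $\ell:V\to\mathbb R^d$. Two assignments are *isomorphic* if $\ell'=\ell\circ\gamma$ for some $\gamma\in\mathrm{Aut}(G)$. All asymptotics are for $n\to\infty$, uniformly in $G$.

**Color refinement (CR).** Starting from $\chi_0=\ell$, CR computes

$$\chi_{i+1}(v)=\big(\chi_i(v),\ \{\!\{\chi_i(w):w\in N(v)\}\!\}\big).$$

It *distinguishes* two assignments if their color histograms differ in some round. An MPNN gives the same graph-level output on assignments that CR does not distinguish.

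**PSEs.** A *node-level PSE* is any function $f$ on $V$ that depends only on $G$ and is constant on the orbits of $\mathrm{Aut}(G)$. It is used by starting CR from $(\ell,f)$.

A *pair encoding* is any function $g$ on $V\times V$ that depends only on $G$ and is constant on the *orbitals*, that is, the orbits of $\mathrm{Aut}(G)$ on ordered pairs. It is used in the update

$$\chi_{i+1}(v)=\big(\chi_i(v),\ \{\!\{(g(v,w),\chi_i(w)):w\in V\}\!\}\big).$$

This update bounds the power of attention with relative encodings (Black et al., 2024). It also subsumes CR with a node-level PSE, because $g$ can record adjacency and $f$. We place no limit on the dimension of an encoding or the cost of computing it.

**Ambiguity.** Consider families of pairwise non-isomorphic assignments on a single $n$-node graph. We denote the largest size of such a family by

- $A_0(n)$ if CR distinguishes no two members;
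- $A_1(n)$ if this holds with every node-level PSE;
- $A_2(n)$ if this holds with every pair encoding.

Thus $A_2(n)\le A_1(n)\le A_0(n)\le n!$. The example of Franks et al. shows $A_1(12)\ge2$.

**Equitable colorings.** A coloring $c$ of $V$ is *equitable with parameters* $(s_a,b_{aa'})$ if $s_a$ nodes have color $a$, and each of them has $b_{aa'}$ neighbors of color $a'$. We use two standard facts.

**(F1)** If $c$ and $c'$ are equitable with the same parameters, then CR does not distinguish $\varphi\circ c$ from $\varphi\circ c'$, for any map $\varphi$. By induction, $\chi_i$ is the same function of $c$ in one run as of $c'$ in the other.

**(F2)** Every family of indistinguishable assignments has this form, with common parameters and one map $\varphi$. To see this, run CR on all members in parallel until the joint partition is stable. Non-isomorphic assignments give non-isomorphic colorings.

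Both facts also hold for pair encodings. There is then a parameter $b^R_{aa'}$ for each orbital $R$, counting the nodes $w$ of color $a'$ with $(v,w)\in R$, where $c(v)=a$. For (F2), take $g(v,w)$ to be the orbital of $(v,w)$.

## 4 The Ambiguity of PSEs

We first construct a large indistinguishable family, then show that its growth rate is optimal, and finally turn to pair encodings.

### 4.1 PSEs Can Miss Almost All Arrangements of the Features

We need a graph whose orbits are large, so that PSEs reveal little, but whose automorphism group is small, so that few assignments are isomorphic.

**The graph.** For $t\ge1$ and $k\ge4$, let $X=[t]\times\{0,1\}^k$, with coordinates $x_0,\dots,x_k$. For each coordinate $i$, add a set $Y_i$ containing one node $(i,\alpha)$ for each value $\alpha$ of that coordinate. Join $x\in X$ to $(i,x_i)$ for every $i$. This graph $G_{t,k}$ has $t2^k+t+2k$ nodes.

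**The assignments.** Fix positive even integers $r_1,\dots,r_q$ with sum $2^k$. A map $X\to[q]$ is *balanced* if each value $a$ is taken on $tr_a$ nodes, and every coordinate is equidistributed on those nodes. All nodes outside $X$ receive the feature $1$.

To count balanced maps, we choose one coordinate at a time. For even $s\ge2$, write

$$p(s)=2^{-s}\binom{s}{s/2}\ge\frac1{\sqrt{2s}}.$$

**Lemma 1** (see Schrijver, 1983). *Let $\mathcal P$ and $\mathcal Q$ be partitions of an $N$-element set into parts of even size. The number of $0/1$ labelings that split every part of both partitions evenly is at least*

$$2^N\prod_{P\in\mathcal P}p(|P|)\prod_{Q\in\mathcal Q}p(|Q|).$$

*Proof.* Choose a perfect matching inside every part of each partition. A part of size $s$ offers $(s-1)!!$ choices. The union of the two resulting perfect matchings is bipartite, so some labeling separates all matched pairs. This labeling splits every part evenly.

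Conversely, an even split of a part of size $s$ is compatible with $(s/2)!$ matchings. The claim follows from $(s-1)!!/(s/2)!=2^{s/2}p(s)$. ∎

**Proposition 1.** *With any node-level PSE, CR distinguishes no two balanced assignments on $G_{t,k}$. The number of their isomorphism classes is at least*

$$\frac1{(t+2k)!}\left(\frac{(2^k)!}{\prod_a r_a!}\right)^{t}\prod_a p(tr_a)^k.\tag{1}$$

*Proof.* Permuting the values of one coordinate gives an automorphism. Hence every PSE is constant on $X$ and on each $Y_i$.

Partition the nodes into $Y_0,\dots,Y_k$ and the $q$ feature classes in $X$. A node of $X$ has one neighbor in each $Y_i$. A node of $Y_0$ has $r_a$ neighbors in class $a$, and a node of any other $Y_i$ has $tr_a/2$. These parameters do not depend on the assignment, so (F1) proves the first claim.

For the count, take $t2^k$ positions, grouped into blocks of sizes $tr_1,\dots,tr_q$. We build a bijection from the positions to $X$ under which every coordinate is equidistributed on every block. Coordinate $0$ can be chosen in $\prod_a(tr_a)!/(r_a!)^t$ ways. It divides the positions into $t$ cells of size $2^k$.

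For each further coordinate, apply Lemma 1 to the blocks and the current cells. This halves every cell, and the number of choices is at least

$$\prod_ap(tr_a)\prod_{\text{cells }Q}\binom{|Q|}{|Q|/2}.$$

After $k$ steps the cells are singletons, and the binomial coefficients multiply to $((2^k)!)^t$. Each balanced map arises from $\prod_a(tr_a)!$ bijections. This gives (1) without its first factor.

Finally, nodes of $X$ have degree $k+1$, while all other nodes have degree at least $2^{k-1}>k+1$. Distinct nodes of $X$ have distinct neighborhoods. An automorphism therefore permutes $\bigcup_iY_i$ and is determined by this permutation, so $|\mathrm{Aut}(G_{t,k})|\le(t+2k)!$. ∎

Small classes allow more arrangements but are harder to balance. The best class size is about $\frac12k\ln k$.

**Theorem 1.** $A_1(n)\ge\big((1-o(1))\rho(n)\big)^n$.

*Proof.* Let $\tau=\lceil\ln n\sqrt{\ln\ln n}\rceil$. Choose $k$ so that $t=\lfloor(n-\ln^2n)/2^k\rfloor$ lies in $[\tau,2\tau)$, and put $N=t2^k$. Then

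$$k\sim\log_2n,\qquad t+2k\le\ln^2n,\qquad n-N=o(n/\ln n).$$

Pad $G_{t,k}$ to $n$ nodes with isolated nodes of a fixed feature. Proposition 1 remains valid.

Let $r$ be an even integer nearest to $k\ln k/(2t)$. Then $r\to\infty$ and $s:=tr\sim\frac12k\ln k$. Take $q=\lfloor2^k/r\rfloor$ and choose $r_a\in\{r,r+2\}$ with sum $2^k$.

The inequalities $(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$ give

$$\left(\frac{(2^k)!}{\prod_ar_a!}\right)^t\ge\left(\frac{2^k}{r+2}\right)^N\big(e\sqrt{r+2}\big)^{-qt}=\left((1-o(1))\frac Ns\right)^N.$$

Since $q\le N/s$, we also have

$$\prod_ap(tr_a)^k\ge(4s)^{-kN/(2s)}=e^{-(1+o(1))N}.$$

Moreover, $(t+2k)!=e^{o(n)}$. Hence (1) is at least $((1-o(1))N/(es))^N$. The result follows because $N/(es)\sim\rho(n)$ and $\rho(n)^{n-N}=e^{o(n)}$. ∎

The same graphs handle a prescribed number of feature values.

**Corollary 1.** *Let $n=2^k+2k+1$ with $k\ge4$, and let $q$ be a power of two with $2\le q\le2^{k-1}$. Then $G_{1,k}$ has at least*

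$$q^n\exp\big(-O(q\ln n\,\ln(n/q))\big)$$

*pairwise non-isomorphic assignments with values in $[q]$ that CR cannot distinguish with any node-level PSE.*

*Proof.* Take $t=1$ and $r_a=s=2^k/q$. Then (1) is at least

$$q^{n-2k-1}(e\sqrt s)^{-q}(2s)^{-kq/2}/(2k+1)!=q^n\exp\big(-O(kq\ln(2s)+k^2)\big).$$

In the stated range, $q\ln(2s)=\Omega(k)$ and $\ln(2s)\le2\ln(n/q)$. ∎

For red and black features this gives $2^{n-O(\log^2n)}$ assignments, out of $2^n$ in total. For $q=o(n/(\ln n\ln\ln n))$ it gives $((1-o(1))q)^n$.

### 4.2 The Construction Has the Optimal Growth Rate

**Theorem 2.** $A_0(n)\le\big((1+o(1))\rho(n)\big)^n$. *Consequently,*

$$A_0(n)^{1/n}\sim A_1(n)^{1/n}\sim\frac2e\cdot\frac n{\log_2n\cdot\ln\ln n}.$$

The proof is in Appendix A. It finds a set $K$ of nodes whose colors are cheap to describe, such that any two other nodes with the same neighbors in $K$ can be swapped by an automorphism. Each remaining node then corresponds to a $0/1$ vector, and equitability prescribes the sum of these vectors over each color class. Kovač's inequality bounds the number of ways to attain a prescribed sum. That inequality is tight for the full cube, which explains why our construction is extremal.

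### 4.3 Pair Encodings Halve the Exponent

A pair encoding separates the two colorings of Franks et al., since their graph has two kinds of edges, lying in one and in two triangles. It is natural to ask how much this extra information helps in general.

**Theorem 3.** *We have*

$$(e^{-2}-o(1))\sqrt n\ \le\ A_2(n)^{1/n}\ \le\ O(\sqrt n\,\ln^4n).$$

*In particular, $A_2(n)=n^{(1/2+o(1))n}$.*

*Proof of the lower bound.* Let $m=\lfloor\sqrt n\rfloor\ge3$. Join two cells of an $m\times m$ array if they share a row or a column. This graph has $2(m!)^2$ automorphisms. Its orbitals are the equal, the adjacent and the non-adjacent pairs.

In a Latin square, every cell has no neighbor with its own symbol and two neighbors with each other symbol. Every symbol occurs $m$ times. So all Latin squares have the same parameters for all three orbitals, and (F1) applies.

There are at least $(m!)^{2m}/m^{m^2}\ge(m/e^2)^{m^2}$ Latin squares (van Lint and Wilson, 2001, Chapter 17). Divide by $2(m!)^2$ and pad with at most $2m$ isolated nodes of a fixed feature. ∎

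The new part of Theorem 3 is the upper bound, proved in Appendix B. It says that no graph beats this classical example by more than a polylogarithmic factor per node.

**Practical implications.** By Theorems 1 and 2, enlarging an invariant, feature-blind node encoder, or changing its pre-training data, cannot improve the worst case by even a constant number of bits per node. Passing information about pairs to the downstream model can halve the undetermined information. These are worst-case statements. The extremal graphs have nodes of high degree and do not resemble molecules, and the upper bound for pairs assumes an encoding that separates all orbitals.

## 5 Discussion and Conclusion

The two assignments of Franks et al. can be replaced by $((1+o(1))\rho(n))^n$ assignments, and by no more. For pair encodings the limit is $n^{(1/2+o(1))n}$.

Three questions remain open. We do not know whether the $O(\log^2n)$ term for binary features is optimal, or whether the logarithmic factors in Theorem 3 can be removed. We also do not know the corresponding maximum for higher-order GNNs, which update the states of pairs as well as those of nodes.

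## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
- V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 2017.
- L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 1981.
- M. Black, Z. Wan, G. Mishne, A. Nayyeri, Y. Wang. Comparing graph transformers via positional encodings. *ICML*, 2024.
- E. R. Canfield, Z. Gao, C. Greenhill, B. D. McKay, R. W. Robinson. Asymptotic enumeration of correlation-immune Boolean functions. *Cryptography and Communications*, 2010.
- S. Cantürk, R. Liu, et al. Graph positional and structural encoder. *ICML*, 2024.
- J. de Dios Pont, R. Greenfeld, P. Ivanisvili, J. Madrid. Additive energies on discrete cubes. *Discrete Analysis*, 2023.
- P. Delsarte, J.-M. Goethals, J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 1977.
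- B. J. Franks, M. Eliasof, S. Cantürk, G. Wolf, C.-B. Schönlieb, S. Fellenz, M. Kloft. Towards graph foundation models: A study on the generalization of positional and structural encodings. *TMLR*, 2025. arXiv:2412.07407.
- D. Kane, T. Tao. A bound on partitioning clusters. *Electronic Journal of Combinatorics*, 2017.
- V. Kovač. On binomial sums, additive energies, and lazy random walks. *Journal of Mathematical Analysis and Applications*, 2023.
- J. H. van Lint, R. M. Wilson. *A Course in Combinatorics*, 2nd edition. Cambridge University Press, 2001.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- V. N. Potapov. Perfect combinatorial structures in coding theory and cryptography. arXiv:2609.09225, 2026.
- A. Schrijver. Bounds on the number of Eulerian orientations. *Combinatorica*, 1983.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
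- J. Zhu. Sharp bounds for common spanning forests under color refinement. arXiv:2610.22909, 2026.

## Appendix A: Proof of Theorem 2

We use the following published result.

**Energy inequality** (Kovač, 2023). *For every $Z\subseteq\{0,1\}^d$ and every integer $h\ge1$, the number of tuples in $Z^{2h}$ satisfying $z_1+\dots+z_h=z_{h+1}+\dots+z_{2h}$ in $\mathbb Z^d$ is at most $|Z|^{\log_2\binom{2h}h}$.*

Write $(m)_s=m!/(m-s)!$.

**Lemma 2.** *There is a function $\beta(m)=(2+o(1))/(\log_2m\cdot\ln\ln m)$ with the following property for large $m$. If $Z\subseteq\{0,1\}^d$, $|Z|\le m$ and $1\le s\le m$, then at most $\beta(m)^s(m)_s$ multisets of $s$ elements of $Z$ have any prescribed sum.*

*Proof.* Put $k=\log_2m$.

*Ordered tuples.* Let $s\ge2$ and $h=\lfloor s/2\rfloor$. By Cauchy–Schwarz, the number of $2h$-tuples with a given sum is at most the count in the energy inequality. Also $\binom{2h}h\le4^h/\sqrt{\pi h}\le4^h/\sqrt s$. Hence the number of $s$-tuples with a given sum is at most

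$$m^{s-\frac12\log_2s}=m^ss^{-k/2}.$$

*Sets.* Divide by $s!\ge(s/e)^s$ and put $u=k\ln s/(2s)$. The number of $s$-element sets with a given sum is at most $(m\theta_s)^s$, where

$$\theta_s=\frac es\,e^{-u}=\frac{2e}{k\ln s}\,ue^{-u}\le\frac2{k\ln s}.$$

For $s\ge k/10$, this is at most $\beta_0:=2/(k\ln(k/10))$. For $2\le s<k/10$ and large $k$, we have $u\ge5\ln(k/10)$, so $\theta_s\le e(10/k)^5\le\beta_0$. Thus there are at most $(\beta_0m)^s$ such sets. This also holds for $s=0$ and $s=1$.

*Multisets with $s<\ln^3m$.* Every multiset consists of $j$ equal pairs and a set of $s-2j$ elements, for some $j$. The count is therefore at most

$$\sum_jm^j(\beta_0m)^{s-2j}\le(1+o(1))(\beta_0m)^s.$$

In this range $m^s\le(1+o(1))^s(m)_s$, uniformly in $s$.

*Multisets with $s\ge\ln^3m$.* Ignore the sum. Using $(m)_s\ge(m/e)^s$, the count is at most

$$\binom{m+s-1}s\le\Big(\frac{2em}s\Big)^s\le\Big(\frac{2e^2}{\ln^3m}\Big)^s(m)_s\le\beta_0^s(m)_s.\qquad∎$$

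Now fix $G$ and a set of parameters. By (F2), it suffices to count equitable colorings $c$ with these parameters, up to automorphisms. There are at most $n$ colors. We reveal $c$ in three steps. The node sets used in these steps depend only on $G$.

**Step 1: A small test set.** Let $D=2\ln^3n$. Sample $\lceil n/\ln^2n\rceil$ nodes independently and uniformly. They miss a given set of size at least $D$ with probability at most $n^{-2}$. Hence some set $T$ of at most that many nodes meets every symmetric difference $N(u)\triangle N(v)$ of size at least $D$. There are $n^{|T|}=e^{o(n)}$ options for $c|_T$.

**Step 2: Nodes with similar neighborhoods.** Start with $K=T$. Suppose that distinct $u,v\notin K$ have the same neighbors in $K$, and that

$$\Delta=(N(u)\triangle N(v))\setminus\{u,v\}$$

is nonempty. Then $\Delta$ is disjoint from $K$, and so $|\Delta|<D$. Add the group $\{u,v\}\cup\Delta$ to $K$, and repeat while possible.

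Consider one such group, of size $g=|\Delta|+2\ge3$. Given $c(u)$ and $c(v)$, the parameters determine, for each color $a$, the difference

$$|\Delta\cap N(u)\cap c^{-1}(a)|-|\Delta\cap N(v)\cap c^{-1}(a)|.$$

At most $|\Delta|$ colors have nonzero difference, and these are known. Any other color that occurs in $\Delta$ occurs there at least twice. After naming $\lfloor|\Delta|/2\rfloor$ further colors, we thus have at most $2D$ options for each node of $\Delta$. The number of colorings of the group is at most

$$n^{2+|\Delta|/2}(2D)^{|\Delta|}\le(2Dn^{5/6})^g\le\rho(n)^g.$$

So there are at most $e^{o(n)}\rho(n)^{|K|}$ options for $c|_K$.

**Step 3: The remaining nodes.** Let $U=V\setminus K$. For $x\in U$, let $z_x\in\{0,1\}^K$ be the indicator vector of $N(x)\cap K$. Since Step 2 has ended, swapping two nodes of $U$ with the same vector is an automorphism. Up to automorphisms, $c$ is therefore determined by $c|_K$ and the multisets

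$$Z_a=\{\!\{z_x:x\in U,\ c(x)=a\}\!\}.$$

Given $c|_K$, we know the size of $Z_a$. We also know its sum, whose coordinate at $y\in K$ is

$$b_{c(y),a}-|N(y)\cap K\cap c^{-1}(a)|.$$

Reveal the multisets $Z_a$ one after another. When $m$ vectors remain, counted with multiplicity, the next multiset is drawn from a known set of at most $m$ vectors. While $m\ge n/\ln^2n$, Lemma 2 gives at most $\beta^s(m)_s$ options for a multiset of size $s$, where

$$\beta=\frac{2+o(1)}{\log_2n\cdot\ln\ln n}.$$

Once fewer than $n/\ln^2n$ vectors remain, there are at most $n^{n/\ln^2n}=e^{o(n)}$ ways to finish.

The falling factorials multiply to at most $|U|!$, and $\beta^{-n/\ln^2n}=e^{o(n)}$. The number of options in this step is therefore at most

$$e^{o(n)}\beta^{|U|}|U|!\le e^{o(n)}(\beta n/e)^{|U|}=e^{o(n)}\rho(n)^{|U|}.$$

Multiplying by the bound for $c|_K$ gives $e^{o(n)}\rho(n)^n$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 3

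Fix $G$ and parameters $(s_a,b^R_{aa'})$. Let $n$ be large, and put

$$\delta=1/\ln n,\qquad d_0=2\sqrt n/\delta^4.$$

By (F2), it suffices to show that there are $O(d_0)^n$ colorings with these parameters, up to automorphisms.

Call two nodes *twins* if they are equal or swapping them is an automorphism. This is an equivalence relation. Fix orders on the nodes and on the colors. Every isomorphism class contains a coloring that is nondecreasing on each twin class, and we count only these *sorted* colorings.

The parameters of the diagonal orbitals assign each color to one orbit. We identify an orbital with its $0/1$ matrix, and call a complex matrix *invariant* if it is constant on orbitals. Let $\mathbf1_a$ be the indicator vector of color $a$. Equitability gives:

$$\text{if }M\text{ is invariant, then }(M\mathbf1_a)(v)\text{ is determined by }c(v).\tag{2}$$

Consider an orbit $O$ of size $m$. If $m\le d_0$, then $O$ carries at most $m$ colors, so there are at most $d_0^m$ options for $c|_O$.

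Assume $m>d_0$. Let $\mathcal A$ be the algebra of invariant $O\times O$ matrices. It is closed under adjoints and entrywise products, and each of its matrices has a constant diagonal. We use the first of the following cases that applies.

**Case 1: Some non-diagonal orbital in $O\times O$ has out-degree $d\le d_0$.**

This orbital is a vertex-transitive digraph. Its components are strongly connected and have at least $d+1$ nodes. Reveal the color of one root in each component, and continue along a spanning out-tree. The color of a parent leaves at most $d$ options for the color of a child. This gives at most $(dn^{1/(d+1)})^m$ options.

The base is $\sqrt n$ for $d=1$. It is at most $n^{1/3}\ln n$ for $2\le d\le\ln n$, and at most $ed_0$ otherwise. So there are $O(d_0)^m$ options.

**Case 2: $\mathcal A$ contains an orthogonal projection $P$ of rank $r\in[\sqrt m/2,\,m/2]$.**

Choose $r$ rows spanning the row space of $P$, and reveal the colors of the corresponding nodes. There are at most $n^r$ options. By (2), this determines $P\mathbf1_a$ for every $a$.

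Put $\Lambda=m/r\in[2,2\sqrt n]$ and $L=\Lambda P$. The matrix $L$ is positive semidefinite, has unit diagonal, and satisfies $L^2=\Lambda L$. Each row and column thus has squared norm $\Lambda$. As Case 1 fails, every off-diagonal entry is repeated more than $d_0$ times in its row. Hence

$$|L(v,w)|^2\le\Lambda/d_0\le\delta^4\qquad(v\ne w).$$

We claim that there are $O(\Lambda/\delta^2)^s$ options for a color class $C\subseteq O$ of size $s$. By (2), the vector $L\mathbf1_C$ takes a known constant value $\lambda$ on $C$. Since $s\lambda=\mathbf1_C^*L\mathbf1_C$, this value is real and nonnegative, and $\|L\mathbf1_C\|^2=\Lambda s\lambda$.

If $\lambda\ge\frac12$, then $C$ lies in the known set $\{v:(L\mathbf1_C)(v)=\lambda\}$. This set has at most $2\Lambda s$ elements, which leaves at most $(2e\Lambda)^s$ options.

Suppose $\lambda<\frac12$. Form $T\subseteq C$ by keeping each element independently with probability $\delta$, and define

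$$W(T)=\Big\{v\in O:\ |(L\mathbf1_T)(v)|\ge\frac\delta4\ \text{ or }\ \sum_{w\in T}|L(v,w)|^2\ge\frac{\delta^3}2\Big\}.$$

Then $T\subseteq W(T)$. Fix $v\in C$, condition on $v\notin T$, and put $\sigma=\sum_{w\in C\setminus\{v\}}|L(v,w)|^2$. We apply Chebyshev's inequality in one of two ways.

- If $\sigma\le\delta^2$, then $(L\mathbf1_T)(v)$ has mean $\delta(\lambda-1)\le-\delta/2$ and variance at most $\delta^3$. The first condition fails with probability at most $16\delta$.
- If $\sigma>\delta^2$, then the sum in the second condition has mean $\delta\sigma>\delta^3$ and variance at most $\delta^5\sigma$. That condition fails with probability at most $4\delta^3/\sigma\le4\delta$.

Consequently,

$$\mathbb E\big[|T|+|C\setminus W(T)|\big]\le17\delta s.$$

We also have

$$\mathbb E\|L\mathbf1_T\|^2=\Lambda\big(\delta^2\lambda s+(\delta-\delta^2)s\big)\le\Lambda\delta s,\qquad\mathbb E\sum_{v\in O}\sum_{w\in T}|L(v,w)|^2=\Lambda\delta s.$$

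Therefore $\mathbb E|W(T)|\le16\Lambda s/\delta+2\Lambda s/\delta^2\le18\Lambda s/\delta^2$. By Markov's inequality, some $T$ satisfies both

$$|T|+|C\setminus W(T)|\le51\delta s\qquad\text{and}\qquad|W(T)|\le54\Lambda s/\delta^2.$$

To describe $C$, first list the disjoint sets $T$ and $C\setminus W(T)$. There are at most $(2n+1)^{51\delta s}=e^{O(s)}$ ways to do so. Then choose $C\cap W(T)$, in at most $(54e\Lambda/\delta^2)^s$ ways. This proves the claim.

The number of options for $c|_O$ is thus $O(n^{1/\Lambda}\Lambda/\delta^2)^m$. The logarithm of $n^{1/\Lambda}\Lambda$ is convex in $1/\Lambda$, so its maximum for $\Lambda\in[2,2\sqrt n]$ is attained at an endpoint. At both endpoints, $n^{1/\Lambda}\Lambda=O(\sqrt n)$. Again there are $O(d_0)^m$ options.

**Case 3: Neither of the above holds.**

Write the identity as a sum of mutually orthogonal minimal projections of $\mathcal A$. Each has rank below $\sqrt m/2$ or above $m/2$. The sum $Q$ of the small ones has rank below $\sqrt m/2$, since otherwise a partial sum would fall under Case 2. Hence there is exactly one large projection, $P=I-Q$. By minimality, $P\mathcal AP=\mathbb CP$.

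For $M\in\mathcal A$, the matrix $(PMQ)(PMQ)^*$ is a multiple of $P$ of smaller rank than $P$. Thus $PMQ=0$, and likewise $QMP=0$. It follows that

$$M=\theta(M)P+QMQ\tag{3}$$

for a scalar $\theta(M)$. In particular, if $M$ has rank at most $m/2$, then its range lies in the range of $Q$.

Apply this to the all-ones matrix and to the entrywise square $Q\circ Q$, which has rank below $m/4$. The range of $Q\circ Q$ is spanned by the pointwise products of pairs of vectors in the range of $Q$. So the range of $Q$ contains the constants and is closed under pointwise products. It therefore consists of all functions that are constant on the blocks of some partition of $O$. There are fewer than $\sqrt m$ blocks, and $Q$ averages over them.

Reveal the color of one node in each block. There are at most $n^{\sqrt m}\le2^m$ options. By (2), this determines every $Q\mathbf1_a$, and hence the multiset of colors in each block. Two subcases remain.

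*(a) $RP=0$ for every orbital $R\subseteq O'\times O$ with $O'\ne O$.* Let $x$ and $x'$ lie in one block, so that $e_x-e_{x'}$ is in the range of $P$. The adjacency matrix of $G$ is a sum of orbitals. By the assumption and (3), it maps $e_x-e_{x'}$ to a vector supported on $\{x,x'\}$. Thus $x$ and $x'$ are twins. Since $c$ is sorted, the multisets of colors in the blocks determine $c|_O$.

*(b) $RP\ne0$ for some orbital $R\subseteq O'\times O$ with $O'\ne O$.* Then $\theta(R^*R)\ne0$, and (3) gives

$$P\mathbf1_a=\theta(R^*R)^{-1}PR^*(R\mathbf1_a).$$

By (2), $R\mathbf1_a$ is determined by $c|_{O'}$. Since $Q\mathbf1_a$ is already known, $c|_{O'}$ determines $c|_O$. Fix one such $O'$ and draw an arrow from $O$ to $O'$.

**Completing the count.** Every orbit has at most one outgoing arrow. The directed cycles are therefore disjoint, and each contains at least two orbits. Reveal the coloring of a smallest orbit on each cycle. This costs at most a factor $\sqrt n$ for each node in the orbits of that cycle.

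Every path of arrows now reaches an orbit whose coloring is known, so all remaining colors are determined. Multiplying the bounds over all orbits gives

$$O(d_0)^n=O(\sqrt n\,\ln^4n)^n.\qquad∎$$
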